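# A FINITE SCENARIO MAXIMUM PRINCIPLE FOR MINIMAX OPTIMAL CONTROL UNDER GAUSSIAN PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle for minimax optimal control involves a measure on the set of unknown parameters, and so in general a continuum of states and costates. We give conditions under which an arbitrarily small Gaussian perturbation of the cost and of the inequality constraints almost surely reduces this continuum to a finite set. The parameter set is any compact metric space, and no convexity is assumed. We require that the data be continuously differentiable in the state, that the Cameron–Martin space of the perturbation be dense and contain bump functions, and that the attainable cost and constraint values, as functions of the parameter, have finite Gaussian width in that space. Almost surely, every strong local minimizer then satisfies a normal maximum principle with finitely many scenarios. For global minimizers the number of scenarios obeys a Poisson type bound, in which Gaussian width replaces the dimension in the theorem of Fritz John. For analytic dependence on $d$ parameters and a Matérn perturbation of size $\sigma$, the expected number is $O(\log^d(1/\sigma))$, and this order cannot be improved.

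**Key words.** optimal control, minimax problems, semi-infinite programming, Gaussian width, Wills functional

**AMS subject classifications.** Primary, 49K35; Secondary, 90C34, 60G15

## 1. Introduction.

This paper asks how many values of an unknown parameter are needed to account for the optimality of a robust control.

Let $\mathcal A$ be a compact metric space, divided into disjoint compact sets $\mathcal A_0\ne\emptyset$ and $\mathcal A_1$. Points of $\mathcal A_0$ index costs, and points of $\mathcal A_1$ index constraints. A parameter that enters the cost and several constraints is accommodated by taking several copies of its range. A *control* is a measurable function $u:[0,1]\to R^m$ with $u(t)\in\Omega(t)$ a.e. It determines trajectories $x(\cdot;\alpha,u)$ in $R^n$ through

$$\dot x(t)=f(t,x(t),u(t),\alpha)\quad\text{a.e.},\qquad x(0)=x_0,$$

and a *profile*

$$J_u(\alpha):=g(x(1;\alpha,u),\alpha),\qquad \alpha\in\mathcal A .$$

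For $\psi\in C(\mathcal A)$ we consider the problem

$$(\mathrm P_\psi)\quad\begin{cases}\text{Minimize }\ \max_{\alpha\in\mathcal A_0}\,\big(J_u(\alpha)+\psi(\alpha)\big)\ \text{ over controls }u\\ \text{such that }\ J_u(\alpha)+\psi(\alpha)\le0\ \text{ for all }\alpha\in\mathcal A_1 .\end{cases}$$

A feasible control is a *strong local minimizer* if it is optimal among the feasible controls whose trajectories are sufficiently close to its own, uniformly in $(t,\alpha)$. A parameter is *active* if it attains the maximum over $\mathcal A_0$, or if it belongs to $\mathcal A_1$ and its constraint holds with equality.

Vinter [18] proved a maximum principle for such problems, and for nonsmooth ones with more general constraints. For smooth data it says that a strong local minimizer maximizes the average of the Hamiltonian with respect to a measure $\Lambda$ carried by the active parameters. If $\Lambda$ is finitely supported, the state and costate equations that enter this condition form a finite system. Otherwise there are infinitely many, coupled through the control.

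With $q$ decision variables, John's theorem [9] supplies a multiplier with at most $q+1$ atoms. A control amounts to infinitely many decision variables, and nothing similar holds. In Example 4.1 the data are analytic in the parameter and the only multiplier is Lebesgue measure.

We show that this behavior is exceptional. Take $\psi=\sigma\varphi$, where $\sigma>0$ and $\varphi$ is a Gaussian field on $\mathcal A$, regular in the sense defined below. Suppose that the data are smooth in the state and that, up to a translation, the profiles lie in a set of finite Gaussian width $w$ in the Cameron–Martin space of $\varphi$. Then almost surely every strong local minimizer has a normal, finitely supported multiplier. For global minimizers the number of atoms is at most a random variable $N$ with

$$\mathbb E\,(1+\tau)^{N-\nu}\le e^{\tau w/\sigma}\qquad\text{for all }\tau>0 .\tag{1.1}$$

Here and throughout, $\nu=1$ if $\mathcal A_1=\emptyset$, and $\nu=2$ otherwise. In particular $\mathbb EN\le\nu+w/\sigma$. The finite scenario conditions hold exactly for the perturbed problem. They require no convexity, controllability, constraint qualification or second order condition. The underlying estimate, Theorem 3.2, applies to any compact set of profiles of finite width, whatever model produces it.

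Earlier work on necessary conditions either starts from a finite parameter set, as in Boltyansky and Poznyak [3], or arrives at a general measure, as in Warga [20], Vinter [18], Palladino [13] and Scagliotti [16]. Finite subsets of $\mathcal A$ are used in [18] and [16], but the number of atoms is not controlled in the limit. The reduction theorems of semi-infinite programming (see [8]) bound the number of atoms by the dimension of the decision variable.

The closest precedents known to us are in statistics and concern convex problems. Finite dimensionality of the least squares estimate over an infinite dimensional convex set, under Gaussian noise, goes back to Tsirelson [17], as does the Gaussian form of the functional $W$ used below. Meyer and Woodroofe [11] identified the dimension of the active face of a polyhedral cone with the divergence of the projection onto it. Polyanskiy and Wu [15] used complex analysis to bound the number of atoms of one dimensional mixture estimates by a logarithm. Here the set of profiles may be nonconvex, and the optimal profile may depend discontinuously on the noise. We use instead two ideas from optimal transport: paths of optimal transport for a strictly convex cost do not cross, and volumes along them can be compared (McCann [10]; see also [1]). To these we add the observation that each further active scenario contributes a further factor to the volume.

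Section 2 treats finite parameter sets. The main results are stated in section 3, tested on examples in section 4, specialized in section 5 and proved in section 6.

We end this section with notation and standard facts. A *Gaussian field* is a centered Gaussian random element $\varphi$ of $C(\mathcal A)$. Its Cameron–Martin (reproducing kernel) space $\mathcal H$, with norm $\|\cdot\|$, is continuously embedded in $C(\mathcal A)$, whose norm is written $\|\cdot\|_C$. We call $\varphi$ *regular* if

- $\mathcal H$ is dense in $C(\mathcal A)$, and
- for each open $O\subset\mathcal A$ and $\alpha\in O$, some nonnegative $b\in\mathcal H$ is positive at $\alpha$ and vanishes outside $O$.

For a subset $S$ of a separable Hilbert space, let $X$ be the centered Gaussian process with $\mathbb E X(h)X(h')=\langle h,h'\rangle$. The *Gaussian width* and the *Wills functional* of $S$ are

$$w(S):=\mathbb E\sup_{h\in S}X(h),\qquad W(S):=\mathbb E\sup_{h\in S}e^{X(h)-\|h\|^2/2},$$

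the suprema being taken over a countable dense subset. We use the following facts.

(G1) In a Euclidean space with standard Gaussian density $\gamma$, we have $W(S)=\int\sup_{h\in S}\gamma(\zeta+h)\,d\zeta$. It follows, by considering finite subsets, that in any separable Hilbert space $W$ is translation invariant, subadditive over unions, and not increased by orthogonal projections.

(G2) $W(S)\le e^{w(S)}$; see Vitale [19]. A 1-Lipschitz map does not increase $w$ (the Sudakov–Fernique inequality).

(G3) Let $e(t)$ be the logarithm of the least number of balls of radius $t$ that cover $S$. If $S'\subset S$ lies in a ball of radius $\delta$, then $w(S')\le C\int_0^\delta\sqrt{e(t)}\,dt$, with $C$ universal (Dudley [5]).

(G4) A Borel subset of $C(\mathcal A)$ that meets every line parallel to some $b\in\mathcal H\setminus\{0\}$ in a Lebesgue null set contains $\varphi$ with probability zero [2]. If $\mathcal H$ is dense, any given Lipschitz function on $C(\mathcal A)$ is almost surely Gâteaux differentiable at $\varphi$ (Phelps [14]).

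## 2. The estimate for a finite parameter set.

When $\mathcal A$ is finite, the worst case cost is a polyhedral convex function of the profile. The number of worst cases is one more than the dimension of its subdifferential. The following proposition estimates this dimension at a global minimizer. Its bound is independent of $F$, $c$ and $\epsilon$, and involves no dimensional constant.

**PROPOSITION 2.1.** *Let $E$ be a Euclidean space and $F:E\to R$ the maximum of finitely many affine functions. Let $Z$ be a nonempty compact metric space, let $h:Z\to E$ and $c:Z\to R$ be continuous, and let $\epsilon>0$. For $\xi\in E$, denote by $k(\xi)$ the largest value of $\dim\partial F(\xi+h(z))$ as $z$ ranges over the minimizers of*

$$z\mapsto F(\xi+h(z))+\tfrac\epsilon2|\xi+h(z)|^2+c(z).$$

*Then $k$ is a Borel function and*

$$\int_E(1+\tau)^{k(\xi)}\gamma(\xi)\,d\xi\le W(\tau h(Z))\qquad\text{for all }\tau>0 .$$

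*Proof.* Put $G:=F+\frac\epsilon2|\cdot|^2$. Let $\Gamma$ be the closed set of pairs $(\xi,h(z))$ such that $z$ is a minimizer for $\xi$. For two pairs $(\xi_1,h_1)$ and $(\xi_2,h_2)$ in $\Gamma$, write $y_i=\xi_i+h_i$ and $v=\xi_2-\xi_1$. Test each minimizer against the other and add the two inequalities. The terms in $c$ cancel, leaving

$$G(y_1)+G(y_2)\le G(y_1+v)+G(y_2-v).\tag{2.1}$$

Define $T:\Gamma\to E$ by $T(\xi,h):=\xi-\tau h$.

*Step 1: $T$ is injective.* If the two pairs have the same image, then $v=\tau(h_2-h_1)$, and so $v=\frac{\tau}{1+\tau}(y_2-y_1)$. Since $G$ is strictly convex, (2.1) forces $y_1=y_2$. Hence $v=0$ and $h_1=h_2$.

*Step 2: decomposition of $\Gamma$.* Divide $E$ into finitely many cells, according to which of the affine functions attain the maximum. Each cell $C$ is a relatively open subset of a translate of a linear subspace $L$. On $C$ the function $F$ is affine and $\dim\partial F=\operatorname{codim}L$.

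Exhaust each cell by compact sets, and cover the corresponding values of $\xi$ by small closed balls. This expresses $\Gamma$ as a countable union of compact sets $\Gamma_i$, each associated with a cell $C$ and a number $\delta>0$ such that

- $\xi+h+v\in C$ whenever $(\xi,h)\in\Gamma_i$, $v\in L$ and $|v|\le\delta$;
- the projection $D_i$ of $\Gamma_i$ on the first coordinate has diameter at most $\delta$.

Write $k_i$ for the codimension of this cell. Then $k(\xi)=\max\{k_i\mid\xi\in D_i\}$. So $k$ is Borel, and $E$ can be partitioned into Borel sets $B_i\subset D_i$ on which $k=k_i$.

*Step 3: expansion of volume.* Fix $i$. For compact $D\subset D_i$, consider the compact set

$$D':=\{T(\xi,h)\mid(\xi,h)\in\Gamma_i,\ \xi\in D\}.$$

We claim that

$$\operatorname{vol}D'\ge(1+\tau)^{k_i}\operatorname{vol}D.\tag{2.2}$$

Take two pairs in $\Gamma_i$ with $v\in L$. All four points in (2.1) lie in $C$, so the terms in $F$ cancel. The quadratic terms give $(h_1-h_2)\cdot v\ge0$, and therefore

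$$|T(\xi_2,h_2)-T(\xi_1,h_1)|\ge|\xi_2-\xi_1|.\tag{2.3}$$

Let $\pi$ be the orthogonal projection onto $L^\perp$. On $\Gamma_i$ the vector $\pi(\xi+h)$ has a constant value $a$, so

$$\pi T(\xi,h)=(1+\tau)\pi\xi-\tau a.$$

Thus the section of $D$ over $\eta\in L^\perp$ corresponds to the section of $D'$ over $(1+\tau)\eta-\tau a$. By (2.3), the first section is the image of the second under a 1-Lipschitz map, so its measure is no larger. (If $L=\{0\}$, use counting measure.) Since $\dim L^\perp=k_i$, Fubini's theorem gives (2.2).

*Step 4: integration.* Let $M(\zeta):=\max_{z\in Z}\gamma(\zeta+\tau h(z))$. Then $\gamma(\xi)\le M(T(\xi,h))$ on $\Gamma$. Apply (2.2) to $D\cap\{\gamma\ge t\}$ and integrate over $t>0$. This gives

$$(1+\tau)^{k_i}\int_D\gamma\le\int_{D'}M .$$

Choose a compact subset $D$ of each $B_i$. By Step 1 the corresponding sets $D'$ are disjoint, so the right sides add up to at most $\int_EM=W(\tau h(Z))$. Inner regularity of the Gaussian measure completes the proof. □

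## 3. A maximum principle with finitely many scenarios.

We now return to an arbitrary compact metric space $\mathcal A$. The first four hypotheses are a smooth counterpart of those in [18].

(S1) $f(\cdot,x,\cdot,\alpha)$ is Lebesgue $\times$ Borel measurable for each $(x,\alpha)$. The multifunction $\Omega$ has nonempty values and a Borel graph.

(S2) $f$ is differentiable in $x$, and $|f(t,0,u,\alpha)|+|f_x(t,x,u,\alpha)|$ is bounded over all $t,x,\alpha$ and $u\in\Omega(t)$. On each bounded subset of $R^n$, the functions $f_x(t,\cdot,u,\alpha)$ have a common modulus of continuity.

(S3) $g$ and $g_x$ are continuous on $R^n\times\mathcal A$.

(S4) For each bounded $K\subset R^n$,

$$\int_0^1\sup_{x\in K,\ u\in\Omega(t)}|f(t,x,u,\alpha)-f(t,x,u,\alpha')|\,dt\to0\quad\text{as }\operatorname{dist}(\alpha,\alpha')\to0 .$$

The last hypothesis relates the problem to the perturbation.

(W) There are $J^0\in C(\mathcal A)$ and a compact set $S\subset\mathcal H$ with $w(S)<\infty$ such that $J_u\in J^0+S$ for every control $u$.

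Given a feasible control $\bar u$ with trajectories $\bar x(\cdot;\alpha)$, define the costates by

$$-\dot p(t;\alpha)=f_x^T(t,\bar x(t;\alpha),\bar u(t),\alpha)\,p(t;\alpha),\qquad -p(1;\alpha)=g_x(\bar x(1;\alpha),\alpha).$$

A *finite multiplier* for $\bar u$ is a measure $\sum_{i=1}^q\lambda_i\delta_{\alpha_i}$, with $\lambda_i>0$ and each $\alpha_i$ active, such that

$$\sum_{\alpha_i\in\mathcal A_0}\lambda_i=1\tag{3.1}$$

and, for a.e. $t\in[0,1]$,

$$\bar u(t)\ \text{ maximizes }\ u\mapsto\sum_{i=1}^q\lambda_i\,p(t;\alpha_i)\cdot f(t,\bar x(t;\alpha_i),u,\alpha_i)\ \text{ over }\Omega(t).\tag{3.2}$$

Condition (3.1) expresses normality.

**THEOREM 3.1.** *Let $\varphi$ be a regular Gaussian field and $\sigma>0$. Assume* (S1)–(S4) *and* (W). *There is an integer valued random variable $N\ge\nu$ satisfying*

$$\mathbb E\,(1+\tau)^{N-\nu}\le W\Big(\frac\tau\sigma S\Big)\le e^{\tau w(S)/\sigma}\qquad\text{for all }\tau>0,\tag{3.3}$$

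*such that the following assertions hold almost surely.*

(a) *Every strong local minimizer for $(\mathrm P_{\sigma\varphi})$ has a finite multiplier.*

(b) *If $(\mathrm P_{\sigma\varphi})$ has global minimizers, then a single measure with at most $N$ atoms is a finite multiplier for all of them.*

Letting $\tau\downarrow0$ in (3.3), and separately applying Markov's inequality, we obtain

$$\mathbb EN\le\nu+\frac{w(S)}\sigma,\qquad \mathbb P(N\ge\nu+k)\le\Big(\frac{e\,w(S)}{\sigma k}\Big)^k\quad\text{for }k>\frac{w(S)}\sigma .$$

Theorem 3.1 is deduced from a result that involves neither dynamics nor differentiability. For a compact set $\mathcal K\subset C(\mathcal A)$, consider

$$(\mathrm Q_\psi)\quad\text{Minimize }\max_{\mathcal A_0}(J+\psi)\ \text{ over }J\in\mathcal K\text{ such that }J+\psi\le0\text{ on }\mathcal A_1 .$$

Active parameters are defined as before. Call $\eta$ *tangent* to $\mathcal K$ at $\bar J$ if $\eta=\lim_{\theta\downarrow0}(J^\theta-\bar J)/\theta$ in $C(\mathcal A)$ for some family $J^\theta\in\mathcal K$, $\theta>0$.

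**THEOREM 3.2.** *Let $\varphi$ be a regular Gaussian field and $\sigma>0$. Let $\mathcal K$ be a nonempty closed subset of $J^0+S$, where $J^0\in C(\mathcal A)$ and $S\subset\mathcal H$ is compact with $w(S)<\infty$. There is an integer valued random variable $N\ge\nu$ satisfying* (3.3) *such that, almost surely, either $(\mathrm Q_{\sigma\varphi})$ is infeasible or the following assertions hold.*

(a) *The intersection $\mathcal A^*$ of the active sets of all minimizers has at most $N$ elements. In particular, a unique minimizer has at most $N$ active parameters.*

(b) *There is a nonnegative measure $\Lambda$ carried by $\mathcal A^*$, with $\Lambda(\mathcal A_0)=1$, such that $\int\eta\,d\Lambda\ge0$ whenever $\eta$ is tangent to $\mathcal K$ at a minimizer.*

(c) *The infimum is unchanged when $\mathcal K$ is replaced by any dense subset.*

The middle term of (3.3) can be far smaller than the last, and it yields sharp rates. Suppose that $\mathcal A$ is a compact subset of a closed cube $D\subset R^d$. For $s>d/2$, the *Matérn field of order $s$* is the stationary Gaussian field on $R^d$ with spectral density $(1+|\omega|^2)^{-s}$. Put $\rho:=s-d/2$. The paths of this field are locally of class $C^{\rho'}$ for every $\rho'<\rho$. The Cameron–Martin space of its restriction to $\mathcal A$ consists of the restrictions of functions in the Sobolev space $H^s(D)$, so that restriction is regular.

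**THEOREM 3.3.** *Let $\mathcal A\subset D$, and let $\varphi$ be the Matérn field of order $s>d/2$. Assume* (S1)–(S4), *and suppose that the profiles are restrictions to $\mathcal A$ of members of a set $B$ of real functions on $D$. In each of the following cases* (W) *holds, and the variable $N$ of Theorem* 3.1 *satisfies the stated bounds for $0<\sigma\le1/2$, with $C$ independent of $\sigma$.*

(a) *If $B$ is bounded in $H^r(D)$ for some $r>s+d/2$, then*

$$\mathbb EN\le C\sigma^{-d/(r-\rho)} .$$

(b) *If the members of $B$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $D$, then*

$$\mathbb EN\le C\log^d(1/\sigma),\qquad\mathbb P\big(N\ge C\log^d(1/\sigma)+k\big)\le\sigma^k\quad\text{for }k\ge0 .$$

These conditions can be checked on the data, by the usual theorems on dependence on parameters. Suppose the system is defined for $\alpha\in D$, with all trajectories inside a closed ball $K$. For an integer $r$, the bound in (a) holds if $f$ and $g$ are $C^r$ in $(x,\alpha)$, with derivatives bounded on $K\times D$ uniformly in $(t,u)$. The condition in (b) holds if $f$ and $g$ have uniformly bounded holomorphic extensions in $(x,\alpha)$ to a fixed neighborhood of $K\times D$. Neither case requires more than measurability in $(t,u)$.

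## 4. Discussion.

Inequality (3.3) contains an almost sure version of John's bound. Suppose that $S$ is a Lipschitz image of a compact subset of $R^q$. Cut that subset into $O(\tau^q)$ pieces of diameter at most $1/\tau$. By (G1) and (G2), $W(\tau S/\sigma)=O(\tau^q)$ as $\tau\to\infty$. Hence $N\le q+\nu$ almost surely.

The coefficient of $w(S)/\sigma$ in the bound for $\mathbb EN$ cannot be reduced in Theorem 3.2. Take $\mathcal A=\mathcal A_0=\{1,2\}$, $\sigma=1$, $\varphi$ standard Gaussian, and $\mathcal K=S=\{(t,-t)/\sqrt2\mid|t|\le\ell/2\}$. Then $w(S)=\ell/\sqrt{2\pi}$, and the probability that both parameters are active is asymptotic to this number as $\ell\downarrow0$.

The first of the following examples shows that the perturbation is needed and that the exponents in Theorem 3.3 are optimal. The second shows that (W) cannot be omitted.

**EXAMPLE 4.1.** Let $\mathcal A=\mathcal A_0=D=[0,1]^d$, with Lebesgue measure $\mu$, and let $\varphi$ be the Matérn field of order $s$. Take for $B_0$ one of the following compact, convex, symmetric subsets of $C(D)$:

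(a) the unit ball of $W^{r,\infty}(D)$, for an integer $r>s+d/2$;

(b) the real functions with a holomorphic extension, bounded by 1, to the points of $\mathbb C^d$ at distance less than 1 from $D$.

Put $B:=\{y-\int y\,d\mu\mid y\in B_0\}$. Let $\Omega\subset R$ be the Cantor set and $u\mapsto f(u,\cdot)$ a continuous map of $\Omega$ onto $B$. Consider the scalar system $\dot x=f(u,\alpha)$, $x(0)=0$, with $g(x,\alpha)=x$. The set of profiles is $B$, so minimizers exist and Theorem 3.3 applies.

Let $\bar J$ be the profile of a minimizer. Let $\Lambda$ be any probability measure on its active set for which the averaged Hamiltonian is maximized. Since $p\equiv-1$, this last condition says that $\int\bar J\,d\Lambda=-\delta$, where

$$\delta:=\max_{y\in B_0}\int y\,d(\Lambda-\mu)\in[0,2].$$

Also $\int(\bar J+\sigma\varphi)\,d\Lambda=\max(\bar J+\sigma\varphi)\ge\sigma\int\varphi\,d\mu$. Therefore

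$$\delta\le\sigma\int\varphi\,d(\Lambda-\mu).\tag{4.1}$$

For $\sigma=0$ we get $\delta=0$, that is, $\Lambda=\mu$. So the unperturbed problem has no finite multiplier.

Now let $\sigma>0$, and suppose that $\Lambda$ consists of $q$ atoms. In case (a), divide $D$ into $k^d$ equal cubes, where $k=\lceil(2q)^{1/d}\rceil$. At least half of them have no atom in their interior. Placing a negative bump of height proportional to $k^{-r}$ in each of these gives $\delta\ge cq^{-r/d}$.

Fix $0<\rho'<\rho$. For $0<\lambda\le2$, smoothing at scale $\lambda$ gives $\varphi=\varphi_1+\varphi_2$, with $\varphi_1\in C\lambda^{\rho'-r}B_0$ and $\|\varphi_2\|_C\le C\lambda^{\rho'}$, where $C$ depends on the path. With $\lambda=\delta^{1/r}$, inequality (4.1) yields $\delta\le3C\sigma\delta^{\rho'/r}$. Consequently, almost surely,

$$q\ge c(\varphi,\rho')\,\sigma^{-d/(r-\rho')},\qquad\text{with }c(\varphi,\rho')>0 .$$

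The exponent in Theorem 3.3(a) therefore cannot be lowered.

In case (b), counting dimensions gives a real 1-periodic trigonometric polynomial $T$, of degree at most $Cq^{1/d}$, that vanishes at the atoms and satisfies $\int T^2d\mu=1$. For a suitable constant $C'$, the function $-\exp(-C'q^{1/d})T^2$ belongs to $B_0$. By (4.1),

$$\exp(-C'q^{1/d})\le\delta\le2\sigma\|\varphi\|_C .$$

So $q\ge c\log^d(1/\sigma)$ whenever $\sigma<1$ and $2\|\varphi\|_C\le\sigma^{-1/2}$. The order in Theorem 3.3(b) is attained.

**EXAMPLE 4.2.** Let $\mathcal A=\mathcal A_0=[0,1]$, $\Omega=[-1,1]$, $x_0=0$, $g(x,\alpha)=x$ and

$$f(t,x,u,\alpha)=\big(\mathbf 1_{\{t\le\alpha\}}+t-1\big)u+\tfrac12u^2 .$$

Hypotheses (S1)–(S4) hold. Let $\varphi$ be the Matérn field of order $s$, and let $\sigma>0$. We show that the active set is almost surely finite if $1/2<s<3/2$, whereas with positive probability there is no finite multiplier if $s>3/2$.

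For each continuous $\psi$ the cost is strictly convex and weakly lower semicontinuous in $u\in L^2$. So $(\mathrm P_\psi)$ has a unique minimizer $\bar u$. By [18, Proposition 5.1], there is a probability measure $\Lambda$ on the active set for which the averaged Hamiltonian is maximized. This gives $\bar u(t)=\Lambda([0,t))-t$ a.e., which determines $\Lambda$, and

$$J_{\bar u}(\alpha)=-\tfrac12\alpha^2+\int(\alpha-\beta)^+\Lambda(d\beta)+c,\qquad|c|\le1 .\tag{4.2}$$

Suppose $s<3/2$. The ramp function is locally in $H^{s'}$ for every $s'<3/2$, so $\beta\mapsto(\cdot-\beta)^+$ is a Hölder curve in $H^s(0,1)$. By (G3) this curve has finite width, and so does its closed convex hull, which is compact. By (4.2), Theorem 3.2 applies to the closure $\mathcal K$ of the set of profiles that are optimal for some $\psi$.

By weak compactness, any limit of profiles has the form $J_u+c'$ with $c'\ge0$. Hence $J_{\bar u}$ is the only minimizer in $\mathcal K$, and its active set is almost surely finite. (For Brownian noise this corresponds to the discreteness of the vertices of the concave majorant of Brownian motion with parabolic drift, studied by Groeneboom [7].)

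Suppose $s>3/2$, so that $\varphi\in C^1$. By (4.2), an interior atom of $\Lambda$ would give $J_{\bar u}+\sigma\varphi$ a convex corner at a maximum point, which is impossible. One-sided differentiation shows that an atom at 0 or 1 has mass at most $\sigma\|\varphi'\|_C$. On the event $\sigma\|\varphi'\|_C<1/2$, which has positive probability, $\Lambda$ therefore has a nonatomic part.

In this example the width criterion, applied to the optimal profiles, identifies the critical value of $s$ exactly. We make no assertion for $s=3/2$.

Some limits of the results should be noted. For local minimizers we prove finiteness but no bound. Finiteness of the whole active set, as opposed to the support of a multiplier, is asserted only when the minimizer in $\mathcal K$ is unique. Equality constraints are not covered.

## 5. Special cases.

We first give a condition on the problem alone which ensures that a suitable perturbation exists. The parameter set need not be finite dimensional.

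**PROPOSITION 5.1.** *Suppose that $J_u=J^0+\sum_kc_k(u)e_k$ for all controls $u$, where $J^0,e_k\in C(\mathcal A)$, $\|e_k\|_C\le1$, $|c_k(u)|\le a_k$ and $\sum_k\sqrt{a_k}<\infty$. Then* (W) *holds for some regular Gaussian field. Such an expansion exists if $\mathcal A\subset R^d$ and the profiles are restrictions of members of a bounded subset of $C^\infty(R^d)$. In that case the field can be chosen with paths in $C^\infty(R^d)$.*

*Proof.* Choose nonnegative functions $b_k\in C(\mathcal A)$ with dense span, such that the sets $\{b_k>0\}$ include a base of the topology and $\sum\|b_k\|_C<\infty$. With independent standard Gaussian variables $\xi_k,\xi_k'$, put

$$\varphi:=\sum_k\sqrt{a_k}\,\xi_ke_k+\sum_k\xi_k'b_k .$$

This field is regular. The same series defines a linear contraction of $\ell^2\times\ell^2$ onto $\mathcal H$. The functions $J_u-J^0$ lie in the image of the compact box $\prod_k[-\sqrt{a_k},\sqrt{a_k}]\times\{0\}$, whose width is at most $\sum\sqrt{a_k}$. Now (W) follows from (G2).

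In the smooth case, multiply by a cutoff function equal to 1 on $\mathcal A$ and expand in a Fourier series on a large cube. The resulting $a_k$ decrease faster than any power of the frequency. It remains to take the $b_k$ smooth, with summable $C^k$ norms. □

Hypothesis (W) is unaffected when a fixed continuous function of $\alpha$ is added to $g$. So in the smooth case, under (S1)–(S4), Theorem 3.1 applies to $\psi+\sigma\varphi$ for every fixed $\psi$. In particular, the perturbations for which all strong local minimizers have finite multipliers are dense in $C^\infty(R^d)$.

For systems linear in the state with convex $g$, the problem itself reduces to a finite one.

**PROPOSITION 5.2.** *In addition to the hypotheses of Theorem* 3.1, *assume that $f=M(t,\alpha)x+f_0(t,u,\alpha)$ and that $g$ is convex in $x$. Almost surely, if $(\mathrm P_{\sigma\varphi})$ has minimizers, there is a set of at most $N$ parameters such that all of them remain minimizers, with the same cost, when $\mathcal A$ is replaced by this set.*

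*Proof.* Let $\Lambda$ be the measure in Theorem 3.1(b), and let $\bar u$ be a minimizer. Convexity of $g$ and the costate equation give

$$J_u(\alpha)-J_{\bar u}(\alpha)\ge-\int_0^1p(t;\alpha)\cdot\big[f_0(t,u(t),\alpha)-f_0(t,\bar u(t),\alpha)\big]dt$$

for every control $u$. By (3.2), $\int(J_u+\sigma\varphi)\,d\Lambda\ge\int(J_{\bar u}+\sigma\varphi)\,d\Lambda$. The right side is the cost of $\bar u$, by (3.1) and because the atoms are active. If $u$ satisfies the constraints indexed by the atoms, the left side is at most its worst cost over the atoms in $\mathcal A_0$. □

Finally, consider the problem of minimizing $g_0(x(1))$ for a parameter-free system $\dot x=f(t,x,u)$, $x(0)=x_0$, subject to the state constraint

$$g_1(t,x(t))+\sigma\varphi(t)\le0\qquad\text{for all }t\in[0,1].$$

Here $\varphi$ is a stationary Ornstein–Uhlenbeck process, namely the Matérn field of order 1.

**PROPOSITION 5.3.** *Assume* (S1) *and* (S2), *that $g_0$ is $C^1$, and that $g_1$ and $(g_1)_x$ are continuous. Assume also that the functions $t\mapsto g_1(t,x(t))$ form a bounded subset of $H^2(0,1)$ as the control varies. Then almost surely every strong local minimizer satisfies the normal maximum principle with a state constraint multiplier consisting of finitely many point masses. For global minimizers their number is bounded by a random variable of mean $O(\sigma^{-2/3})$ as $\sigma\downarrow0$.*

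The boundedness assumption is the natural one for constraints of order at least two.

*Proof.* Use the reformulation in [18, section 5]. Take $\mathcal A_0=\{2\}$ and $\mathcal A_1=[0,1]$, with dynamics $\mathbf 1_{\{t\le\alpha\}}f$. Put $g(x,2)=g_0(x)$ and $g(x,\alpha)=g_1(\alpha,x)$ for $\alpha\le1$. The perturbation at $\alpha=2$ only adds a constant to the cost. Hypotheses (S1)–(S4) hold, and the profiles extend to a bounded subset of $H^2(0,2)$. Apply Theorems 3.1 and 3.3(a) with $d=1$, $s=1$ and $r=2$. □

## 6. Proofs of Theorems 3.1–3.3.

The Cameron–Martin norm of $\sigma\varphi$ is $\|\cdot\|/\sigma$. We may therefore take $\sigma=1$ in proving Theorems 3.1 and 3.2. We begin with the latter.

### 6.1. Proof of Theorem 3.2.

The set $\mathcal K-J^0$ is a closed subset of $S$ in $\mathcal H$, so we may assume that $\mathcal K=J^0+S$. For a positive integer $R$ and $y\in C(\mathcal A)$, put

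$$m_0(y):=\max_{\mathcal A_0}y,\qquad m_1(y):=\max_{\mathcal A_1}y^+,\qquad F_R(y):=m_0(y)+R\,m_1(y),$$

with $m_1=0$ if $\mathcal A_1=\emptyset$. Define

$$I(y):=\{\alpha\in\mathcal A_0\mid y(\alpha)=m_0(y)\}\cup\{\alpha\in\mathcal A_1\mid y(\alpha)=m_1(y)\}.$$

**LEMMA 6.1.** *For each $R$ there is an integer valued random variable $N_R\ge\nu$, with $\mathbb E(1+\tau)^{N_R-\nu}\le W(\tau S)$ for all $\tau>0$, such that almost surely the set*

$$\mathcal A_R^*:=\bigcap\big\{I(J+\varphi)\ \big|\ J\text{ minimizes }F_R(\cdot+\varphi)\text{ over }\mathcal K\big\}$$

*has at most $N_R$ elements.*

*Proof.* We approximate $\mathcal A$ by finite sets. A parameter can be active in the limit without being near any parameter active in the approximations. To prevent this, we allow the profile to be raised locally, and give a small reward for doing so.

*Step 1: bump functions.* For each positive integer $l$, regularity and compactness provide finitely many nonnegative functions $b_1,\dots,b_q\in\mathcal H$ such that the sets $\{b_i>0\}$ cover $\mathcal A$ and have diameter at most $1/l$. Scale them so that $\sum_i\|b_i\|\le1/l$. Write $b(r):=\sum_ir_ib_i$ and $Q_l:=\{b(r)\mid r\in[0,1]^q\}$. We claim that

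$$\limsup_{l\to\infty}W(\tau(S+Q_l))\le W(\tau S)\qquad\text{for all }\tau>0 .\tag{6.1}$$

Let $c:=\max_S\|h\|$, and put

$$U:=\sup_{h\in S}e^{\tau X(h)-\tau^2\|h\|^2/2},\qquad Y_l:=\tau\sum_i|X(b_i)|+\frac{\tau^2c}l .$$

Then $W(\tau(S+Q_l))\le\mathbb E(Ue^{Y_l})$. By (G2), $\mathbb EU^2\le e^{\tau^2c^2}W(2\tau S)<\infty$. Convexity of the exponential gives $\mathbb Ee^{2Y_l}\le\mathbb Ee^{2(\tau|\xi|+\tau^2c)/l}$, with $\xi$ a standard Gaussian variable. Since $Y_l\ge0$, it follows that $e^{Y_l}\to1$ in $L^2$. This proves (6.1).

*Step 2: the finite problems.* Let $\mathcal A^j$ be the union of finite $1/j$-nets of $\mathcal A_0$ and $\mathcal A_1$. Define $F_R^j$ and $I^j$ like $F_R$ and $I$, using only the points of $\mathcal A^j$.

Let $E_j\subset\mathcal H$ be the span of the representers of evaluation at these points, and let $P_j$ be the orthogonal projection onto $E_j$. The representers are linearly independent, because $\mathcal H$ is dense in $C(\mathcal A)$. For $v\in\mathcal H$, the functions $v$ and $P_jv$ agree on $\mathcal A^j$. The unique $\xi_j\in E_j$ that agrees with $\varphi$ on $\mathcal A^j$ is a standard Gaussian vector in $E_j$.

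Put $\epsilon_j:=j^{-2}(\dim E_j)^{-1/2}$. Then $\sum_j\mathbb E(j\epsilon_j\|\xi_j\|)^2<\infty$, so that almost surely

$$j\,\epsilon_j\,(1+\|\xi_j\|)\to0 .\tag{6.2}$$

For fixed $l$, consider the minimization over $(h,r)\in S\times[0,1]^q$ of

$$F_R^j\big(J^0+\varphi+h+b(r)\big)+\frac{\epsilon_j}2\big\|\xi_j+P_j(h+b(r))\big\|^2-\frac1j\sum_ir_i .\tag{6.3}$$

This has the form treated in Proposition 2.1, with $E=E_j$ and $F(y)=F_R^j(J^0+y)$. By linear independence of the evaluations,

$$\#I^j(J^0+y)\le\nu+\dim\partial F(y).$$

Put $N_{l,j}:=\nu+k(\xi_j)$, where $k$ is the function in that proposition. Every minimizer $(h,r)$ of (6.3) then satisfies

$$\#I^j\big(J^0+\varphi+h+b(r)\big)\le N_{l,j}.\tag{6.4}$$

By Proposition 2.1 and (G1), $\mathbb E(1+\tau)^{N_{l,j}-\nu}\le W(\tau(S+Q_l))$. Define

$$N_R:=\liminf_{l\to\infty}\ \liminf_{j\to\infty}N_{l,j}.$$

Fatou's lemma and (6.1) give the required bound for $N_R$. In particular $N_R$ is almost surely finite.

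*Step 3: each point of $\mathcal A_R^*$ is detected.* Fix a path of $\varphi$ satisfying (6.2). Fix $l$, and let $(h^j,r^j)$ minimize (6.3). Take $\alpha\in\mathcal A_R^*$ and an index $i$ with $b_i(\alpha)>0$.

After subtraction of the constant $\epsilon_j\|\xi_j\|^2/2$, the functions (6.3) converge uniformly on $S\times[0,1]^q$ to $F_R(J^0+\varphi+h+b(r))$. This follows from (6.2) and from the equicontinuity of $S+Q_l$, which is compact in $C(\mathcal A)$. Hence every cluster point $(\bar h,\bar r)$ of $(h^j,r^j)$ minimizes the limit function.

Put $\bar y:=J^0+\varphi+\bar h$. Since $b(r)\ge0$ and both $m_0$ and $m_1$ are monotone, $J^0+\bar h$ minimizes $F_R(\cdot+\varphi)$ over $\mathcal K$, and adding $b(\bar r)$ to $\bar y$ changes neither $m_0$ nor $m_1$. But $\alpha\in I(\bar y)$ and $b_i(\alpha)>0$, so $\bar r_i=0$. We conclude that $r_i^j\to0$. In particular $r_i^j<1$ for large $j$.

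Suppose that $b_i$ vanishes on $I^j(J^0+\varphi+h^j+b(r^j))$. A small increase of $r_i$ then leaves the first term of (6.3) unchanged. The right derivative of (6.3) with respect to $r_i$ is therefore

$$\epsilon_j\big\langle\xi_j+P_j(h^j+b(r^j)),\,P_jb_i\big\rangle-\frac1j .$$

By (6.2) this is negative for large $j$, contradicting minimality. So for all large $j$ the set in (6.4), formed at $(h^j,r^j)$, contains a point within $1/l$ of $\alpha$.

Now take any $k$ distinct points of $\mathcal A_R^*$. When $2/l$ is less than their mutual distances, (6.4) gives $\liminf_jN_{l,j}\ge k$. Hence $N_R\ge k$. □

The next lemma removes the penalty. It uses the familiar fact that almost every level of an inequality constraint is calm; see Clarke [4, Chapter 6].

**LEMMA 6.2.** *Almost surely, if $(\mathrm Q_\varphi)$ is feasible, then assertion* (c) *of Theorem* 3.2 *holds, and for all large $R$ the minimizers for $(\mathrm Q_\varphi)$ are exactly the minimizers of $F_R(\cdot+\varphi)$ over $\mathcal K$.*

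*Proof.* This is clear if $\mathcal A_1=\emptyset$. Otherwise a finite sum of bump functions, suitably scaled, gives $b\in\mathcal H$ with $b=0$ on $\mathcal A_0$ and $b\ge1$ on $\mathcal A_1$.

Let $v(\psi)\in R\cup\{+\infty\}$ be the value of $(\mathrm Q_\psi)$. It is lower semicontinuous, since $\mathcal K$ is compact. For each $\psi$, the function $t\mapsto v(\psi+tb)$ is nondecreasing and bounded below. So at almost every $t$ it is either infinite, or finite nearby and differentiable. The Borel set

$$\Big\{\psi\ \Big|\ v(\psi)<\infty,\ \limsup_{t\to0,\ t\in\mathbb Q}\frac{|v(\psi+tb)-v(\psi)|}{|t|}=\infty\Big\}$$

therefore has probability zero, by (G4). Thus almost surely, if $v(\varphi)<\infty$, there is a number $L$ such that

$$v(\varphi+tb)\le v(\varphi)+Lt\ \text{ for small }t>0,\qquad v(\varphi-tb)\ge v(\varphi)-Lt\ \text{ for all }t\ge0 .$$

For small $t>0$, a minimizer for $(\mathrm Q_{\varphi+tb})$ satisfies the constraints of $(\mathrm Q_\varphi)$ strictly. So do the nearby members of any dense subset of $\mathcal K$. The first inequality now gives (c).

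Any $J\in\mathcal K$ is feasible for $(\mathrm Q_{\varphi-tb})$ with $t=m_1(J+\varphi)$. By the second inequality,

$$F_R(J+\varphi)\ge v(\varphi)+(R-L)\,m_1(J+\varphi).$$

Since $F_R(J+\varphi)$ equals the cost when $J$ is feasible, the remaining assertion holds for $R>L$. □

We can now complete the proof of the theorem. Put $N:=\liminf_{R\to\infty}N_R$. It satisfies (3.3), by Fatou's lemma and (G2). The functions

$$V_R(\psi):=\min_{J\in\mathcal K}F_R(J+\psi)$$

are Lipschitz on $C(\mathcal A)$. By (G4), almost surely they are all Gâteaux differentiable at $\varphi$.

Fix a path for which this is so, $N$ is finite, the conclusions of both lemmas hold, and $(\mathrm Q_\varphi)$ is feasible. Choose $R$ with $N_R=N$ and large enough for Lemma 6.2. For feasible $J$, the set $I(J+\varphi)$ is its active set. Hence $\mathcal A^*=\mathcal A_R^*$, and (a) follows from Lemma 6.1.

Let $\Lambda$ be the measure representing the derivative of $V_R$ at $\varphi$. Take any minimizer $\bar J$, and put $\bar y:=\bar J+\varphi$. For $\psi\in C(\mathcal A)$ and $0<t\le1$, convexity of $F_R$ gives

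$$V_R(\varphi+t\psi)-V_R(\varphi)\le F_R(\bar y+t\psi)-F_R(\bar y)\le t\big(F_R(\bar y+\psi)-F_R(\bar y)\big).$$

So $\Lambda\in\partial F_R(\bar y)=\partial m_0(\bar y)+R\,\partial m_1(\bar y)$. By the formula for the subdifferential of a maximum, $\Lambda$ is nonnegative, is carried by $I(\bar y)$, and satisfies $\Lambda(\mathcal A_0)=1$. As $\bar J$ was an arbitrary minimizer, the support of $\Lambda$ lies in $\mathcal A^*$.

Finally, suppose that $J^\theta\in\mathcal K$ and $J^\theta=\bar J+\theta\eta+o(\theta)$. Using $J^\theta$ as a candidate in the definition of $V_R$, we find

$$V_R(\varphi+\bar J-J^\theta)\le F_R(\bar J+\varphi)=V_R(\varphi).$$

Since $V_R$ is Lipschitz, the left side equals $V_R(\varphi)-\theta\int\eta\,d\Lambda+o(\theta)$. This proves (b). Assertion (c) was proved in Lemma 6.2. □

### 6.2. Proof of Theorem 3.1.

By (S2), (S4) and Gronwall's inequality, the trajectories are uniformly bounded and equicontinuous in $(t,\alpha)$. Take a countable base of open sets of $C([0,1]\times\mathcal A;R^n)$, including the whole space. For each member $O$ that contains a trajectory, let $\mathcal K_O$ be the closure of the set of profiles of controls with trajectory in $O$. By (W), $\mathcal K_O\subset J^0+S$.

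Almost surely, the conclusions of Theorem 3.2 hold for all these sets at once. Let $N$ be the random variable associated with the whole space.

Let $\bar u$ be a strong local minimizer. It is optimal among the feasible controls with trajectory in some $O$ containing $\bar x$. For a global minimizer, take $O$ to be the whole space. By Theorem 3.2(c), $J_{\bar u}$ is a minimizer for $(\mathrm Q_\varphi)$ with $\mathcal K=\mathcal K_O$.

Let $\Lambda$ be the measure in Theorem 3.2(b). It is finitely supported, is carried by the active set of $\bar u$, and satisfies (3.1). It depends on $\bar u$ only through $O$. In the global case it has at most $N$ atoms. It remains to verify (3.2).

Take any control $u$. For $0<\theta<1$, let $x^\theta(\cdot;\alpha)$ solve

$$\dot x=(1-\theta)f(t,x,\bar u(t),\alpha)+\theta f(t,x,u(t),\alpha),\qquad x(0)=x_0 .$$

Write $\Delta f(t,\alpha):=f(t,\bar x(t;\alpha),u(t),\alpha)-f(t,\bar x(t;\alpha),\bar u(t),\alpha)$. The function $x^\theta$ is continuous in $(t,\alpha)$. By (S2) and Gronwall's inequality, $(x^\theta-\bar x)/\theta$ converges uniformly in $(t,\alpha)$, as $\theta\downarrow0$, to the solution of

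$$\dot z=f_x(t,\bar x(t;\alpha),\bar u(t),\alpha)\,z+\Delta f(t,\alpha),\qquad z(0)=0 .$$

In particular $x^\theta\in O$ for small $\theta$.

Let $u_k$ equal $u$ on $D_k:=\bigcup_{i=0}^{k-1}[i/k,(i+\theta)/k)$, and equal $\bar u$ elsewhere. The indicator functions of the $D_k$ converge weakly* to $\theta$. Gronwall's inequality then shows that $x(\cdot;\alpha,u_k)\to x^\theta(\cdot;\alpha)$ uniformly for each $\alpha$, and equicontinuity makes the convergence uniform in $\alpha$. Hence $J^\theta:=g(x^\theta(1;\cdot),\cdot)$ belongs to $\mathcal K_O$ for small $\theta>0$.

By (S3) and the costate equation, the function

$$\eta(\alpha):=g_x(\bar x(1;\alpha),\alpha)\cdot z(1;\alpha)=-\int_0^1p(t;\alpha)\cdot\Delta f(t,\alpha)\,dt$$

is tangent to $\mathcal K_O$ at $J_{\bar u}$. Theorem 3.2(b) now gives

$$\int_0^1\sum_i\lambda_i\,p(t;\alpha_i)\cdot\Delta f(t,\alpha_i)\,dt\le0\qquad\text{for every control }u .$$

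If (3.2) failed on a set of positive measure, (S1) and Aumann's measurable selection theorem would provide a control making the integrand positive on that set and zero elsewhere. This contradiction proves (3.2). □

### 6.3. Proof of Theorem 3.3.

Take $J^0=0$, and let $S$ be the closure in $\mathcal H$ of the restrictions of the members of $B$. Restriction is a bounded map from $H^s(D)$ to $\mathcal H$, so coverings of $B$ in $H^s(D)$ give coverings of $S$.

Let $e(t)$ be as in (G3). Cover $S$ by balls of radius $\delta$ and apply (G1)–(G3) to the pieces. This gives the following estimate, which is the upper half of a characterization of $\log W$ due to Mourtada [12]:

$$\log W(\lambda S)\le e(\delta)+C\lambda\int_0^\delta\sqrt{e(t)}\,dt\qquad\text{for all }\lambda,\delta>0 .\tag{6.5}$$

In case (a), the entropy estimate for Sobolev embeddings [6] gives $e(t)\le Ct^{-a}$, where $a=d/(r-s)<2$. So $S$ is compact and, by (G3), has finite width. Take $\lambda=1/\sigma$ and $\delta=\sigma^{2/(2+a)}$ in (6.5). Jensen's inequality and (3.3) with $\tau=1$ yield

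$$(\log2)\,\mathbb E(N-\nu)\le\log W(S/\sigma)\le C\sigma^{-2a/(2+a)}=C\sigma^{-d/(r-\rho)} .$$

In case (b), Bernstein's theorem gives polynomials of degree at most $k$ that approximate the members of $B$ within $Ce^{-ck}$, uniformly on a smaller complex neighborhood of $D$, and hence in $H^s(D)$. These polynomials form a space of dimension $O(k^d)$. Taking $k$ proportional to $\log(1/t)$, we obtain

$$e(t)\le C\log^{d+1}(1/t)\qquad\text{for }t\le1/2 .$$

Again (W) holds. Take $\lambda=\sigma^{-2}$ and $\delta=\sigma^2$ in (6.5). Then (3.3) with $\tau=1/\sigma$ gives

$$\mathbb E\,\sigma^{-(N-\nu)}\le W(\sigma^{-2}S)\le\exp\big(C\log^{d+1}(1/\sigma)\big).$$

The two assertions of (b) follow from the inequalities of Jensen and Markov, after increasing $C$ to absorb $\nu$. □
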